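# Controlling Delegations among Few Voters: The Exact Exponent under SETH

Claude

*Autonomous unpublished manuscript*

**Abstract.** An outside agent can try to rig a liquid democracy election by paying to redirect delegations. Alouf-Heffetz et al. showed that, with $n$ voters, enumeration decides whether this is possible in time $2^{O(n^2\log n)}$, up to polynomial factors. We determine how far this can be improved in their model, in which delegations are acyclic, arcs have costs, and a voter may have many delegates. Under the Strong Exponential Time Hypothesis, the optimal dependence on $n$ is $2^{(1/4+o(1))n^2}$ for the union unraveling function, and $2^{(1/2+o(1))n^2}$ for the approval and GreedyMRC functions. We also find the exact constant for every fixed rational fraction of active voters. Under the Exponential Time Hypothesis alone, time $2^{o(n^2)}$ is impossible, whereas single-delegation instances take time $2^{\Theta(n)}$.

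## 1 Introduction

Liquid democracy lets each participant either fill in a ballot or rely on other participants, who may in turn rely on others. The outcome therefore depends on a network of delegations, and tampering with this network can change the winner without touching any ballot that was cast.

Alouf-Heffetz, Inamdar, Jain, More and Talmon [2] formalized this threat as Constructive Control by Redirecting Arcs (CCRA). In their model a voter may name several delegates, whose ballots are combined by an *unraveling function*. They proved that CCRA is NP-hard for three such functions: union, approval and GreedyMRC. They also showed that it is fixed-parameter tractable in the number $n$ of voters, by trying every possible set of redirections.

Control by adding or deleting voters is a search over sets of voters, of which there are $2^n$. CCRA is a search over sets of *pairs* of voters. We ask whether the larger search is necessary.

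We show that it is, and we identify the constant in the exponent. Suppose that $t$ of the voters are active, meaning that they cast their own ballots. We solve CCRA with exponent $t(n-t)+O(n\log n)$ for the union function, and $(n^2-t^2)/2+O(n\log n)$ for the other two. Our main result is that, under the Strong Exponential Time Hypothesis (SETH), neither exponent can be reduced by a constant factor when $t/n$ tends to any fixed rational in $(0,1)$. For approval and GreedyMRC, enumerating acyclic graphs is thus optimal up to lower-order terms in the exponent.

The hard instances have polynomially many candidates, two arc costs and unbounded out-degree. An exact constant leaves little room for gadgets: almost every usable pair of voters must carry its own Boolean variable, and all checking must be done with $o(n)$ extra voters. Our main tool places almost all vertices of a sparse hypergraph on the arcs of a nearly complete graph so that each hyperedge becomes an induced matching. A single candidate can then check a hyperedge.

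## 2 Related Work

The closest work is [2], whose Theorem 4 gives the bounds $2^{O(n^2\log n)}$ in general and $2^{O(n\log n)}$ for single delegation. We know of no later improvement or matching lower bound. We borrow from [2] the device of fixing an arc by pricing it above the budget. Other forms of bribery and control in liquid democracy are studied in [3, 4].

Chen et al. [5] investigate control parameterized by the number of voters. Yang [12] proves SETH-tight bounds for control by adding voters, with an exponent linear in the number of voters that may be added.

Outside voting, Kowalik and Socała [10] rule out time $2^{o(n^2)}$ for List Edge Coloring under the Exponential Time Hypothesis (ETH). They also store variables on the edges of a dense graph, but their reduction does not determine the constant. For ordinary Edge Coloring, Kulikov and Mihajlin [11] give a barrier to deriving an explicit constant from SETH. That barrier uses the short description of a graph, whereas our instances also contain ballots.

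Nearly complete graphs that decompose into induced matchings are constructed by Alon, Moitra and Sudakov [1], who attribute the case of constant-size matchings to Frankl and Füredi. Like one of their constructions, ours labels vertices by words and omits edges between words that overlap. Our matchings, however, must intersect in a pattern prescribed by the input. The hypergraph problem we start from, and the encoding in Lemma 1, are due to Cygan et al. [6].

## 3 Control by Redirecting Arcs

We recall the model of [2] and then state our complexity assumptions.

### 3.1 Formal Model

There are $m$ candidates and an acyclic *delegation graph* on $n$ voters. Its $t$ sinks are the *active* voters, and each of them has a nonempty approval ballot. The other voters are *passive*, and their out-neighbours are their *delegates*. The *count* of a candidate at a passive voter is the number of its delegates who approve that candidate. The unraveling function $\mathcal R$ determines a passive voter's ballot as follows.

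- **Union:** take all candidates of positive count.
- **Approval:** take all candidates of maximum count.
- **GreedyMRC:** proceed in rounds until no delegate remains. In each round, take all candidates of maximum count among the remaining delegates, and remove every delegate who approves one of them.

The *score* of a candidate is the number of voters, active or passive, who approve it. A *redirection* replaces an arc $(u,v)$ by an arc $(u,v')$, at the cost attached to $(u,v)$.

> **CCRA**
>
> **Input:** A delegation graph with arc costs, the active voters' ballots, a candidate $c^\star$, and a budget $k$.
>
> **Question:** Can redirections of total cost at most $k$ produce an acyclic graph in which $c^\star$ has a higher score than every other candidate?

**Example 1.** Let the active voters $a$ and $b$ have ballots $\{c_1\}$ and $\{c_2\}$, and let $x$ delegate to $a$. The delegate sets $\{a,b\}$ and $\{a,b,x\}$ reach the same active voters, so the union function treats them alike. The approval function returns $\{c_1,c_2\}$ for the first and $\{c_1\}$ for the second. Such sensitivity to arcs between passive voters accounts for the difference between our two exponents.

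**Remark 1.** The definition can be read in two ways when $(u,v')$ is already present. The *strict* convention forbids the redirection. The *merging* convention allows it and identifies the two copies. A delegate set $A$ can thus be changed to $A'$ exactly when $|A'|=|A|$ (strict) or $1\le |A'|\le |A|$ (merging), at the cost of the arcs to $A\setminus A'$. All our results hold under both conventions.

### 3.2 Hypotheses and Results

Let $\sigma_r$ be the infimum of all $\delta$ such that $r$-SAT with $\nu$ variables can be solved in time $O(2^{\delta\nu})$, and let $\sigma_\infty=\sup_r\sigma_r$. ETH asserts that $\sigma_3>0$, and SETH that $\sigma_\infty=1$ [7].

We use the Sparsification Lemma [8]. For all $r$ and $\delta>0$, it rewrites an $r$-CNF formula, in time $2^{\delta\nu}\nu^{O(1)}$, as a disjunction of at most $2^{\delta\nu}$ $r$-CNF formulas on the same variables, each with $O_{r,\delta}(\nu)$ clauses.

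Table 1 summarizes our results.

| Setting | Algorithm in [2] | Our algorithm | Excluded time |
|---|---|---|---|
| Union | $2^{O(n^2\log n)}$ | $2^{n^2/4+O(n\log n)}$ | $2^{(1/4-\varepsilon)n^2}$ (SETH) |
| Approval, GreedyMRC | $2^{O(n^2\log n)}$ | $2^{n^2/2+O(n\log n)}$ | $2^{(1/2-\varepsilon)n^2}$ (SETH) |
| Single delegation | $2^{O(n\log n)}$ | $4^n$ | $2^{o(n)}$ (ETH) |

*Table 1: Running times for CCRA, omitting factors polynomial in the input size.*

## 4 Hardness Results

For $\tau\in(0,1)$, define
$$
\gamma_{\mathcal R}(\tau)=\begin{cases}\tau(1-\tau)&\text{for union},\\ (1-\tau^2)/2&\text{for approval and GreedyMRC}.\end{cases}
$$

**Theorem 1.** *Let $\mathcal R$ be one of the three unraveling functions, let $\tau\in(0,1)$ be rational, and let $\alpha>0$. Suppose that CCRA can be solved in time $2^{\alpha\gamma_{\mathcal R}(\tau)n^2}(n+m)^{O(1)}$ on the instances in which*

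1. *$|t-\tau n|\le n^{4/5}$,*
2. *$m\le n^3$ and $k\le n^2$, and*
3. *every arc costs $1$ or $k+1$.*

*Then $\sigma_\infty\le\alpha$.*

Taking $\tau=1/2$ for union, and $\tau$ close to $0$ otherwise, gives the following.

**Corollary 1.** *Under ETH, CCRA has no $2^{o(n^2)}(n+m)^{O(1)}$-time algorithm for any of the three functions. Under SETH, for every $\varepsilon>0$, it has no $2^{(1/4-\varepsilon)n^2}(n+m)^{O(1)}$-time algorithm for union, and no $2^{(1/2-\varepsilon)n^2}(n+m)^{O(1)}$-time algorithm for approval or GreedyMRC.*

Throughout this section we fix $\mathcal R$ and $\tau$, and write $\gamma=\gamma_{\mathcal R}(\tau)$. We pass from formulas to hypergraphs, from hypergraphs to induced matchings, and from induced matchings to elections.

### 4.1 From Formulas to Induced Matchings

A hypergraph on $N$ vertices is *$K$-sparse* if it has at most $KN$ hyperedges, each of size at most $K$. A vertex set is *independent* if it contains no hyperedge.

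**Lemma 1** (following [6]). *Suppose that, for every $K$, one can decide in time $O(2^{\alpha N})$ whether a $K$-sparse hypergraph has an independent set of a given size. Then $\sigma_\infty\le\alpha$.*

*Proof.* Fix $r$ and $\delta>0$. Choose integers $\ell,d$ with $\binom{2d}{d}\ge2^\ell$ and $2d\le(1+\delta)\ell$. Sparsify the given $r$-CNF formula and treat each resulting formula separately.

Split the variables into blocks of size $\ell$, adding unused variables if necessary. Give each block $2d$ vertices, and encode its assignments by distinct $d$-subsets of them. The hyperedges are:

- all $(d+1)$-subsets of a block's vertices;
- all $d$-subsets of a block's vertices that encode no assignment;
- for each clause, and each falsifying assignment to the blocks it meets, the union of the corresponding codes.

This hypergraph is $K$-sparse for some $K=K(r,\delta)$. Its independent sets of size $d\lceil\nu/\ell\rceil$ correspond to the satisfying assignments. Hence $\sigma_r\le\delta+(1+\delta)\alpha$ for all $r$ and $\delta$. ∎

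A *layout with gap $g$* is a directed graph $D$ on $B\cup P$. The elements of $P=\{1,\dots,p\}$ are called *workers*. We require that $g$ divides $p$, that worker $p$ is isolated, and that each arc leads from a worker either to $B$ or to an earlier worker.

For a set $M$ of arcs, $V(M)$ denotes its set of endpoints. We call $M\subseteq E(D)$ *separated* if

- it is an induced matching: its arcs are pairwise disjoint, and no other arc of $D$ has both endpoints in $V(M)$; and
- any two workers in $V(M)$ differ by at least $g$.

**Lemma 2.** *Fix $K$ and $\eta>0$. Given a $K$-sparse hypergraph $H$ on sufficiently many vertices $N$, one can compute in polynomial time a set $X\subseteq V(H)$ with $|X|\le\eta N$, a layout $D$ with gap $g=\lceil N^{1/8}\rceil$, and a bijection $\varphi:V(H)\setminus X\to E(D)$ such that:*

1. *every single arc is separated, and so is $\varphi(h\setminus X)$ for every hyperedge $h$;*
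2. *$|B|=\tau\sqrt{N/\gamma}+O(1)$ and $p=(1-\tau)\sqrt{N/\gamma}+O(g)$;*
3. *if $\mathcal R$ is union, every arc ends in $B$.*

*Proof.* Call two vertices adjacent if they share a hyperedge. Let $\Delta=\lceil3K^3/\eta\rceil$. Put into $X$ the vertices with more than $\Delta$ neighbours, of which there are at most $\eta N/3$. Let $U$ be the set of remaining vertices.

**Types.** Give each $v\in U$ two *ends*, $v^0$ and $v^1$. For adjacent $u,v\in U$, join each end of $u$ to each end of $v$ by a *link*. Add dummy links, each incident with just one end, until every end has exactly $\rho=2\Delta$ links. Order the links at each end.

Let $Q$ be a power of two with $\rho^2/Q\le\eta/3$. We will colour the links with $Q$ colours. The *type* of an end is the sequence of colours on its links, so the number of possible types is the constant $S=Q^\rho$. Two types *clash* if some colour occurs in both. Every type clashes with itself, and at most an $\eta/3$ fraction of all ordered pairs of types clash.

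**A balanced colouring.** Let $N_{xy}$ be the number of $v\in U$ such that $v^0$ has type $x$ and $v^1$ has type $y$. Suppose that the colours are uniform and $4\rho$-wise independent. The two ends of a vertex share no link, so $\mathbb E[N_{xy}]=|U|/S^2$. Nonadjacent vertices share no link, so $\operatorname{Var}(N_{xy})\le(\Delta+1)N$. Summing the $S^2$ variances shows that some colouring satisfies
$$
N_{xy}\le\mu:=N/S^2+S\sqrt{(\Delta+1)N}\qquad\text{for all }x,y.
$$

To find one, identify the links with distinct elements of a field of characteristic two and size $\Theta(N)$. Try every polynomial of degree less than $4\rho$, using the first $\log_2Q$ bits of its values as colours. This is a $4\rho$-wise independent family of polynomial size.

Add to $X$ every vertex whose two ends have clashing types. There are at most $(\eta/3)S^2\mu\le2\eta N/3$ such vertices for large $N$, so $|X|\le\eta N$.

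**The layout.** Let $w=\lceil\sqrt{\mu/\gamma}\,\rceil$. For each type, create a *class* with $a=\lceil(1-\tau)w\rceil$ workers and $b=\lceil\tau w\rceil$ vertices of $B$. Number the workers class by class, inserting $g$ isolated workers after each class. Append fewer than $g$ further isolated workers so that $g$ divides $p$. Since $Sw=\sqrt{N/\gamma}+O(1)$, item 2 holds.

Between two distinct classes there are $2ab$ possible arcs ending in $B$. For approval and GreedyMRC we also allow the $a^2$ arcs from the workers of the later class to those of the earlier class. In either case, the number of available arcs is at least $2\gamma w^2\ge2\mu$.

For distinct types $x,y$, at most $N_{xy}+N_{yx}\le2\mu$ vertices outside $X$ have ends of these two types. Map them to distinct available arcs between the two classes. This defines $\varphi$, and $E(D)$ is its image. Item 3 is immediate, and no arc of $D$ joins clashing classes.

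**Separation.** Workers in distinct classes differ by more than $g$, so single arcs are separated. Let $u,v\notin X$ be adjacent. Because of the links, both types of $u$ clash with both types of $v$. If $u$ and $v$ had a type in common, the two types of $v$ would therefore clash, contrary to $v\notin X$. So the endpoints of $\varphi(u)$ and $\varphi(v)$ lie in four distinct classes, and no arc joins an endpoint of one to an endpoint of the other. This proves item 1. ∎

### 4.2 Frames and the Union Function

Let $D$ come from Lemma 2. Let $\mathcal M$ be a family of at most $KN$ nonempty separated sets, each with at most $K$ arcs. A set of arcs is *free* if it is contained in $E(D)$ and contains no member of $\mathcal M$.

A *frame* is a delegation graph $G_0$, together with ballots and a candidate $c^\star$, that has two properties.

- The vertices of $B$ are active voters, the workers are passive voters, and no arc of $D$ belongs to $G_0$.
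- For every set $F$ of new arcs leaving workers, $F$ is free if and only if $G_0+F$ is acyclic and has $c^\star$ as its unique winner.

We call the arcs of $G_0$ *frozen*. The second property covers arbitrary new arcs, because a controller may redirect an arc to any voter.

**Lemma 3.** *For each of the three functions and all sufficiently large $N$, a frame with $O(p^{3/4})$ voters outside $B\cup P$ and $O(p^2)$ candidates can be constructed in polynomial time.*

We cannot afford an auxiliary voter for each worker, so we identify workers by nearly disjoint sets of voters, using a standard design (see [9]). Let $q$ be a prime with $\sqrt p\le q=O(\sqrt p)$. Since $g=\Theta(p^{1/4})$, we may assume that $g>4K$ and $q\ge4g$. For $2\le\ell\le q$, the $q^2$ *lines* $\{(x,ax+b):1\le x\le\ell\}$ in $\{1,\dots,\ell\}\times\mathbb F_q$ have $\ell$ elements each, and any two share at most one element.

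Let $T=\{1,\dots,4g\}\times\mathbb F_q$, and assign distinct lines $L_i\subseteq T$ to the workers $i$.

*Proof of Lemma 3 for union.* The active voters are $B$, $T$, and a set $Z$ of $|T|+K$ padding voters. Worker $i$ has frozen arcs to $L_i$.

An arc from a worker to another voter is *stray* if it is neither frozen nor in $D$. A *test* is a member of $\mathcal M$ or a set consisting of one stray arc. The candidates are as follows.

- $c^\star$ is approved by $T$.
- For each test $M$, a candidate $c_M$ is approved by the active heads of $M$, and by all voters of $T$ outside the lines of the tails of $M$.

Add approvals from $Z$ until every candidate has exactly $|T|+K$ active supporters.

Suppose that $G_0+F$ is acyclic. Every worker approves $c^\star$, so $c^\star$ is the unique winner exactly when each $c_M$ is missed by some worker. A worker that is not a tail of $M$ approves $c_M$, since the lines of the tails cover at most $K<4g$ elements of its own line. In particular, all heads of $M$ approve $c_M$.

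If $F$ is not free, it contains a test $M$. Each tail of $M$ then inherits $c_M$ from its head, so $c_M$ ties with $c^\star$.

If $F$ is free, then $G_0+F$ is acyclic, and every test $M$ has an arc $(i,x)\notin F$. The delegates of $i$ lie in $L_i\cup B$. No voter of $L_i$ approves $c_M$. The only voters of $B$ who approve it are heads of $M$. Since $M$ is an induced matching or a single arc, $i$ delegates to none of them. Hence $i$ misses $c_M$. ∎

### 4.3 The Approval and GreedyMRC Functions

For these functions, a worker must both report on its own arcs and be recognizable to later workers. A controller might also hide a candidate by raising the count of another one. We guard against this with a *reference* candidate for each worker, whose count cannot be raised. An *alarm* candidate then forces the reference to have maximum count.

*Proof of Lemma 3 for approval and GreedyMRC.* Divide the workers into *groups*. For approval, these are consecutive intervals of $g$ workers. For GreedyMRC, they are singletons. Put
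$$
\theta_i=2g+\#\{\text{earlier workers in the group of }i\},
$$
so that $2g\le\theta_i<3g$. Let $T'=\{1,\dots,2g\}\times\mathbb F_q$, regarded as disjoint from $T$, and assign distinct lines $L'_J\subseteq T'$ to the groups $J$. Put $W=6gq$.

**Voters.** The active voters are $B$, $T$, $T'$, three voters $s,s',\omega$, and a set $Z$ of $W$ padding voters. For approval only, there is also a set $Y$ of $3g-1$ active voters. The passive voters and their frozen arcs are as follows.

- Worker $i$ in group $J$ delegates to $L_i\cup L'_J\cup\{s,s',\omega\}$, to all earlier members of $J$, and to worker $i-1$ if $i>1$.
- A voter $u$ delegates to worker $p$, $s$ and $s'$.
- Each of $W-3$ *top voters* delegates to $u$, $s$ and $s'$.
- For approval only, each group $J$ has a *detector*, which delegates to $J\cup L'_J\cup Y$ and to one top voter.

Every passive voter other than workers $1,\dots,i$ has a frozen path to $i$. In an acyclic extension, worker $i$ can therefore delegate only to active voters and earlier workers. Call an arc of this form *stray* if it is neither frozen nor in $D$.

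A *test* is a member of $\mathcal M$ or a set consisting of one stray arc. For GreedyMRC, we omit the tests for stray arcs ending in $T'$. A *filler* is a set consisting of one arc of $D$ or one frozen arc between workers. A set that qualifies as both a test and a filler is used once in each role. Separation gives the following property.

$(\ast)$ If $M$ is a test or a filler, every arc of $G_0+E(D)$ with both endpoints in $V(M)$ belongs to $M$.

**Candidates.** We list the active supporters of each candidate.

- $c^\star$ is approved by $s$ and $s'$.
- The reference $z_J$ of group $J$ is approved by $L'_J\cup\{s',\omega\}$.
- The alarm $\beta$ is approved by $Y\cup\{s'\}$ for approval, and by $T'\cup\{s'\}$ for GreedyMRC.
- For each worker $i$ and each $x\in L_i$, a candidate $f_{i,x}$ is approved by $s$, $\omega$, and $\theta_i$ voters of $L_i$, including $x$.
- For each test or filler $M$, a candidate $c_M$ is approved by $s$, $\omega$, and the active heads of $M$. For each worker $i\in V(M)$, it is also approved by $\theta_i$ voters of $L_i$ if $i$ is a head, and by $\theta_i-1$ voters of $L_i$ if $i$ is a tail. These are chosen outside the lines of the other workers in $V(M)$, which is possible because $4g-2K\ge3g$.

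Finally, add approvals from $Z$ so that $\beta$ has exactly $W-1$ active supporters, and each test candidate $c_M$ has exactly $W-|V(M)\cap P|$. This is possible because $\beta$ starts with at most $2gq+1$ supporters, and every other candidate with $O(g)$. No other candidate is padded.

The frame has $O(gq+p/g)=O(p^{3/4})$ extra voters and $O(p^2)$ candidates. Every candidate except $c^\star$ is approved by exactly one of $s$ and $s'$.

**Claim 1.** *Suppose that $G_0+F$ is acyclic and that workers $1,\dots,i$ have no stray arcs. Let $J$ be the group of $i$. Then the ballot of $i$ consists of $z_J$, the candidates $f_{i,x}$, and those $c_M$ for which $i$ is either a head of $M$ or the tail of an arc of $M$ that is present in $G_0+F$.*

*Proof.* We use induction on $i$ and compute the counts at $i$.

The candidates $z_J$ and $f_{i,x}$ have count $\theta_i+2$. Suppose that $i\in V(M)$. By $(\ast)$, the only endpoint of $M$ to which $i$ can delegate is the head of its own arc in $M$. That head approves $c_M$, by construction or by induction. So $c_M$ has count $\theta_i+2$ in the stated cases, and $\theta_i+1$ otherwise.

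All remaining counts are less than $2g+2$:

| Candidate | Count at most | Possible supporters among the delegates |
|---|---|---|
| $c^\star$ | $2$ | $s,s'$ |
| $\beta$ | $2g+1$ | $s'$ and $L'_J$ |
| $z_{J'}$, $J'\ne J$ | $g+3$ | $s',\omega$, one voter of $L'_J$, members of $J'$ |
| $f_{j,x}$, $j\ne i$ | $4$ | $s,\omega$, one voter of $L_i$, worker $j$ |
| $c_M$, $i\notin V(M)$ | $4K+2$ | $s,\omega$, at most $2K$ voters of $L_i$, members of $V(M)$ |

The listed ballot is therefore the set of candidates of maximum count, which settles the approval case.

For GreedyMRC, we check that the first round removes every delegate. The candidate $z_J$ removes $L'_J\cup\{s',\omega\}$, and the candidates $f_{i,x}$ remove $L_i\cup\{s\}$. Any other delegate $x$ approves the candidate of the filler $\{(i,x)\}$. ∎

**Forward direction.** Let $F$ be free. Then $G_0+F$ is acyclic, and Claim 1 applies to all workers.

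Worker $p$ is last and is isolated in $D$, so it approves no test candidate. The ballot of $u$ is that of worker $p$ together with $c^\star$. Each top voter has ballot $\{c^\star\}$. At the detector of $J$, the count of $z_J$ is $3g$, that of $\beta$ is $3g-1$, and all others are at most $g+1$. Its ballot is thus $\{z_J\}$.

So $c^\star$ has score $W$, and $\beta$ has score $W-1$. Every test $M$ has an absent arc, whose tail misses $c_M$, so $c_M$ has score at most $W-1$. All other candidates have score $O(g)$, which is less than $W$. Hence $c^\star$ is the unique winner.

**Reverse direction.** Suppose that $G_0+F$ is acyclic and that $c^\star$ is its unique winner.

**Claim 2.** *No worker approves $c^\star$, and no passive voter approves $\beta$. For every test $M$, some worker in $V(M)$ misses $c_M$.*

*Proof.* We prove the first statement by induction. At worker $i\in J$, the only delegates approving $c^\star$ are $s$ and $s'$. For approval, $z_J$ has a larger count, so $c^\star$ is not taken.

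For GreedyMRC, consider the start of any round. If $s$ remains, then all of $L_i$ remains, because $s$ approves everything that a voter of $L_i$ approves. Some $f_{i,x}$ then has count greater than two. If $s'$ remains, then all of $L'_J$ remains for the same reason, and $z_J$ has count greater than two. If neither remains, $c^\star$ has count zero. So $c^\star$ is never taken.

At a detector, $c^\star$ now has count at most one, while $\beta$ has count at least $3g-1$. Thus only $s$, $s'$, $u$ and the top voters can approve $c^\star$, and its score is at most $W$. Every other candidate has score at most $W-1$. The remaining two statements follow from the padding. ∎

**Claim 3.** *If the workers before $i$ have no stray arcs, then the maximum count at $i$ is $\theta_i+2$. For GreedyMRC, moreover, $i$ has no stray arc into $T'$.*

*Proof.* Let $J$ be the group of $i$. By Claim 1, every active voter or earlier worker who approves $z_J$ is already a frozen delegate of $i$. So $z_J$ has count exactly $\theta_i+2$ at $i$.

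*Approval.* The voter $u$ approves $c^\star$, so each top voter has ballot $\{c^\star\}$. Consider the detector of $J$. A candidate other than $z_J$ and $\beta$ has at most one supporter among its delegates outside $J$, and hence count at most $g+1$. The alarm has count at least $3g-1$, but is not taken, by Claim 2. So $z_J$ has count at least $3g$ there, which requires every member of $J$ to approve it. In particular, $z_J$ has maximum count at $i$.

*GreedyMRC.* Here $\theta_i=2g$. Let $\ell$ be the number of delegates of $i$ in $T'\setminus L'_J$. The voters of $T'$ approve only references and $\beta$, and $\beta$ is never taken. Since $L'_J$ is eventually removed, there is a first round in which some reference is taken.

At the start of that round, $s'$ and all delegates in $T'$ remain. So $\beta$ has count at least $2g+\ell+1$, and the reference taken has count at least $2g+\ell+2$. A reference other than $z_J$ has count at most $\ell+4$: its supporters are at most $\ell+1$ voters of $T'$, the voters $s'$ and $\omega$, and at most one earlier worker. The reference taken is therefore $z_J$. Its count is at most $2g+2$, so $\ell=0$ and $\omega$ still remains.

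Now $\omega$ approves every candidate except $c^\star$ and $\beta$, so by Claim 2 it is removed in the first round. Hence $z_J$ is taken in the first round, and its count is maximum. ∎

Suppose that some worker has a stray arc. Let $i$ be the first such worker, with stray arc $(i,x)$. By Claim 3, $M=\{(i,x)\}$ is a test. The voter $x$ approves $c_M$, by construction or by Claim 1. So $c_M$ has count at least $(\theta_i-1)+2+1$ at $i$, which is the maximum by Claim 3. Both functions take every candidate of maximum count. Thus all workers in $V(M)$ approve $c_M$, contradicting Claim 2.

It follows that $F\subseteq E(D)$. If $F$ contained some $M\in\mathcal M$, then Claim 1 would make every worker in $V(M)$ approve $c_M$, again contradicting Claim 2. So $F$ is free, which completes the proof of Lemma 3. ∎

### 4.4 Completing the Reduction

*Proof of Theorem 1.* Fix $K$ and $\eta>0$. We decide whether a $K$-sparse hypergraph $H$ has an independent set of size $\kappa$. We may assume that $N$ is large.

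Apply Lemma 2, and try every independent set $X'\subseteq X$ as the intersection of the solution with $X$. Put
$$
\mathcal M=\{\varphi(h\setminus X):h\in E(H),\ h\cap X\subseteq X'\},\qquad\kappa'=\kappa-|X'|.
$$
The members of $\mathcal M$ are nonempty and separated. If $\kappa'\le0$ we accept, and if $\kappa'>|E(D)|$ we discard $X'$. Otherwise, $X'$ extends to a solution by vertices outside $X$ exactly when there is a free set of size $\kappa'$.

Build the frame $G_0$ of Lemma 3. In the instances below, frozen arcs cost $k+1$ and all other arcs cost $1$. Every affordable outcome thus has the form $G_0+F$, where the arcs of $F$ leave workers.

*Merging convention.* Use the graph $G_0+E(D)$ and the budget $k=|E(D)|-\kappa'$. Every affordable outcome has $|F|\ge\kappa'$, so a successful outcome yields a free set of size $\kappa'$. Conversely, given such a set, redirect every other arc of $D$ onto a frozen arc with the same tail.

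*Strict convention.* Try every vector $(d_i)_{i\in P}$ with sum $\kappa'$ in which $d_i$ lies between zero and the out-degree of $i$ in $D$. There are at most $n^n$ such vectors. For each one, add to $G_0$ any $d_i$ arcs of $D$ leaving each worker $i$, and set $k=\kappa'$. The budget allows all added arcs to move. The instance is therefore positive exactly when some free set has these out-degrees.

In both cases,
$$
n=\sqrt{N/\gamma}+O(N^{3/8}),\qquad t=\tau n+O(n^{3/4}),\qquad m=O(n^2).
$$
So the instances satisfy conditions 1–3, and $\gamma n^2=N+o(N)$. The total running time is
$$
2^{\eta N}\cdot n^n\cdot2^{\alpha N+o(N)}=O\big(2^{(\alpha+2\eta)N}\big).
$$
Lemma 1 gives $\sigma_\infty\le\alpha+2\eta$, and $\eta$ was arbitrary. ∎

## 5 Algorithmic Results

We now give the matching upper bounds. Let $|I|$ denote the input size.

### 5.1 Multiple Delegations

**Theorem 2.** *CCRA can be solved in time $2^{(n^2-t^2)/2+O(n\log n)}|I|^{O(1)}$ for every polynomial-time unraveling function. For union, it can be solved in time $2^{t(n-t)+O(n\log n)}|I|^{O(1)}$.*

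*Proof.* Enumerate the orders of the passive voters, and allow each passive voter to delegate only to active voters and earlier passive voters. Every acyclic outcome respects some such order. For each order, the number of possible arcs is
$$
t(n-t)+\binom{n-t}{2}\le\frac{n^2-t^2}{2}.
$$
Try all subsets of these arcs. Check feasibility and cost using Remark 1, and compute the winner.

For union, the ballot of a voter $v$ depends only on the set $A_v$ of active voters it reaches, where $A_v=\{v\}$ for active $v$. Enumerate the order and the sets $A_v$ of the passive voters. There are at most $2^{t(n-t)}$ choices for these sets, and they determine all scores.

For each passive $v$, find by exhaustive search a cheapest feasible delegate set $C$ that respects the order and satisfies $\bigcup_{x\in C}A_x=A_v$. These searches are independent, and each examines at most $2^n$ sets. By induction along the order, their solutions together realize all the sets $A_v$. Accept if every search succeeds, the total cost is at most $k$, and $c^\star$ is the unique winner. ∎

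On the instances of Theorem 1, the exponent in Theorem 2 is $(\gamma_{\mathcal R}(\tau)+o(1))n^2$. Under SETH, its leading constant is therefore optimal for each of the three functions and every rational $\tau\in(0,1)$.

### 5.2 Single Delegation

When every passive voter has one delegate, all three functions copy that delegate's ballot.

**Theorem 3.** *Single-delegation CCRA can be solved in time $4^n|I|^{O(1)}$. Under ETH, it cannot be solved in time $2^{o(n)}|I|^{O(1)}$, even with unit costs.*

*Proof.* Enumerate the at most $2^n$ affordable sets of arcs to be redirected. Deleting such a set leaves $t$ trees rooted at active voters, together with some detached trees. An acyclic outcome gives each detached tree the ballot of one active voter. Conversely, every such assignment can be realized within the budget by pointing each detached root directly at its assigned voter.

The scores depend only on how many detached voters are assigned to each active voter. There are $\binom nt\le2^n$ vectors of $t$ nonnegative integers with sum at most $n-t$. Process the detached trees one by one, maintaining the set of attainable vectors, and check the winner for each final vector.

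For the lower bound, we adapt the reduction in [2, Theorem 2] by sharing the padding voters among all edges. Under ETH, Vertex Cover on $\nu$ vertices has no $2^{o(\nu)}$-time algorithm [8]. Take an instance with no isolated vertices and target size $k$, where $3\le k\le\nu$.

Create a candidate for each edge. For each vertex $v$, create an active voter approving its incident edges and a passive voter delegating to that active voter. Add $k-3$ active voters approving all edges, and one approving only $c^\star$. Use unit costs and budget $k$.

After at most $k$ redirections, $c^\star$ has score at most $k+1$. If the passive voters of both endpoints of an edge are untouched, that edge has score at least $k+1$. So every solution yields a vertex cover of size at most $k$. Conversely, take a cover of size exactly $k$ and redirect its passive voters to the supporter of $c^\star$. Then $c^\star$ has score $k+1$, and every edge has score at most $k$. Since $n=O(\nu)$, the lower bound follows. ∎

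## 6 Outlook

Under SETH, the leading term in the exponent of CCRA is determined by the unraveling function and the fraction of active voters. Our proofs leave three questions open.

1. The reduction for Theorem 1 freezes arcs by making them expensive. Do the same constants hold with unit costs?
2. Our workers may have linearly many delegates. With at most $d$ delegates per voter, enumeration takes time $2^{O(dn\log n)}$. What is the optimal exponent for fixed $d\ge2$?
3. Which unraveling functions make the enumeration of acyclic graphs optimal, and does some natural function have a constant strictly between $1/4$ and $1/2$?
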